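\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\pscal}[2]{\langle #1,#2\rangle}
\def\rset{\mathbb R}
\def\PP{\mathbb P}
\def\PE{\mathbb E}
\def\D{\mathcal D}
\def\sJ{\mathsf J}
\def\sa{\mathsf a}
\def\su{\mathsf u}
\def\N{\mathbf N}
\def\eps{\varepsilon}
\def\tmin{\underline{\theta}_\star}
\newcommand{\step}[1]{\medskip\noindent\texttt{#1.}\;}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The asynchronous sampler can lose the signal]{The asynchronous spike-and-slab sampler can lose the signal}
\author{Claude}
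\date{Autonomous unpublished manuscript}
\subjclass[2020]{62F15, 62J05, 60J22}
\keywords{Bayesian variable selection, asynchronous MCMC, mixing time lower bounds, counterexamples}

\begin{abstract}
The asynchronous sampler of Atchad\'e and Wang (arXiv:2108.06446) was stated to find the relevant variables of an incoherent linear regression in $O(p/J)$ iterations, and then to keep them. Here $p$ is the number of regressors and $J$ the number of indicators updated in parallel. We show that both parts of this statement are false. Take $n$ observations, $p\geq n^\gamma$ with $\gamma>1$, $J\leq (p/n)^{1/20}$, the recommended tuning and a fixed prior exponent $\su>1$, and put $A=\sqrt{2\su\log p+\log n}$. We construct incoherent designs with a fixed number of relevant variables, all selected by the posterior. For the sampler started from the empty model, we determine their inclusion probabilities up to constants, at all times after the first sweep. Such a probability stays away from zero only after order $(p/J)\sqrt A\,e^{A}$ iterations, and only if the coefficient is at least of order $Ae^A/\sqrt n$. For normalized Gaussian designs with $J$ fixed and $(\log n)^3\ll\log p\ll n$, it tends to zero uniformly in time, even for a coefficient equal to one. Removing the likelihood approximation does not repair the method. The sampler is then exact for $J=1$, but for $J=2$ and polynomial $p$ its invariant distribution omits every relevant variable of our designs, with probability tending to one.
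\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Spike-and-slab priors (\cite{mb88,gm97}) have strong statistical guarantees in high-dimensional regression (\cite{csv15}), but their posteriors are expensive to explore. Approximate Markov chains reduce the expense and accept some bias in return. The least one asks of such a chain is that it report the variables about which the posterior has no doubt. This paper examines that requirement for the asynchronous sampler of Atchad\'e and Wang \cite{aw21}.

Let the data $\D$ consist of a response $Y\in\rset^n$ and a design $X\in\rset^{n\times p}$ whose columns have norm $\sqrt n$. We set the noise variance and the slab variance to one. The posterior used in \cite{aw21}, which comes from \cite{ab19} and is related to the pseudo-priors of \cite{cc95}, is then
\begin{equation}\label{post}
\Pi(\delta,\theta\vert\D)\propto\exp\left(-\sa\|\delta\|_0-\frac{\rho_0}{2}\|\theta-\theta_\delta\|^2-\frac12\|\theta_\delta\|^2-\frac12\|Y-X\theta_\delta\|^2\right).
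\end{equation}
Here $\delta\in\{0,1\}^p$ is a model, $\theta_\delta$ is the componentwise product of $\theta\in\rset^p$ and $\delta$, and $\sa\eqdef\su\log p+\frac12\log\rho_0$. The exponent $\su>1$ sets the sparsity of the prior. The spike precision $\rho_0$ does not affect the posterior of $\delta$, and serves to tune the sampler.

The sampler refreshes $J$ randomly chosen indicators in parallel at each iteration. Its main guarantee is Theorem 5 of \cite{aw21}.\footnote{Statements and their numbers refer to the arXiv version. We have not compared it with the journal version, whose abstract announces the same two properties.} Suppose that the noise is sub-Gaussian, that $\max_{i\neq l}|\pscal{X_i}{X_l}|\leq\sqrt{c_0n\log p}$, and that $n/p$ and $\|\theta_\star\|_\infty/\log p$ are bounded. Let the true parameter $\theta_\star$ have support $S$ of size $s$, and put $\tmin\eqdef\min_{j\in S}|\theta_{\star j}|$. The theorem asserts that if $\rho_0=n$ and
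\begin{equation}\label{aw:cond}
n\geq C_1\max\left\{\frac{(1+s^3)\log p}{\tmin^2},\ \frac{J^2\log p}{\tmin^2},\ (\log p)^3\right\},\qquad \su\geq C_2(1+s)^2,
\end{equation}
then the chain started from the empty model satisfies, for every $k\geq1$,
\begin{equation}\label{aw:claim}
\PE_\star\left[\max_{j\in S}\left|\PP(\delta^{(k)}_j=1)-\Pi(\delta_j=1\vert\D)\right|\right]\leq\left(1-\frac{3J}{10p}\right)^k+10\left(e^{-C_3\tmin\sqrt n}+\frac1p\right).
\end{equation}
The constants depend only on $\|\theta_\star\|_\infty$ and on the constants in the assumptions. We ask what signal strength, running time and block size any guarantee of this kind must require.

\subsection{Main contributions}
We show that (\ref{aw:claim}) is false: under (\ref{aw:cond}) its left side can tend to one, uniformly in $k$. All our results are asymptotic. They assume that $s$ is fixed, that $p\geq n^\gamma$ for some $\gamma>1$, and that the signal is strong enough for the posterior to select $S$.

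The first result concerns the tuning $\rho_0=n$, with $\su$ fixed and $J\leq(p/n)^{1/20}$. Put $A=\sqrt{2\sa}$. On an explicit family of incoherent designs, Theorem \ref{thm:main} gives, for $j\in S$ and all $k\geq p/J$,
\[
\PP(\delta^{(k)}_j=1)\ \asymp\ \min\left\{1,\ \frac{kJ/p}{\sqrt A\,e^{A}},\ \frac{\sqrt n\,|\theta_{\star j}|}{A\,e^{A}}\right\}.
\]
A correct guarantee must therefore allow more than $\exp(\sqrt{2\su\log p})$ sweeps, and must require $\sqrt n\,\tmin$ to exceed the same quantity. No polylogarithmic adjustment of the running time or of the signal strength is enough. The failure also occurs for Gaussian designs with normalized columns.

The sampler of \cite{aw21} approximates a likelihood ratio, and one may suspect that approximation or the tuning. Theorem \ref{thm:mask} shows that the parallel update loses the signal on its own. With the exact likelihood ratio the chain is a Gibbs sampler for $J=1$. For $J=2$ and polynomial $p$, its invariant distribution omits all of $S$ on our designs. Enlarging $\su$ and $\rho_0/n$ by polylogarithmic factors only postpones this failure to a polylogarithmic $J$. Finally, Theorem \ref{thm:notuning} shows that, for fixed $\su$, no choice of $\rho_0\geq n$ allows the factor $J^2$ in (\ref{aw:cond}) to be replaced by $o(J)$.

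The cause is the same throughout. Once enough irrelevant columns are selected they reproduce $Y$, and the residual no longer points to $S$. A relevant variable then enters only by accident. With $\rho_0=n$, the accident is that a product of two standard normal variables exceeds about $A$, which has probability of order $e^{-A}/\sqrt A$.

\subsection{Related work}
Asynchronous Gibbs samplers are known to be biased. Johnson, Saunderson and Willsky \cite{jsw13} and Terenin, Simpson and Draper \cite{tsd20} study their stability and their errors on Gaussian targets. De Sa, Olukotun and R\'e \cite{dor16} give a biased example with two binary variables. They also bound the bias of low-dimensional marginals under weak dependence, by a coupling that \cite{aw21} adapts. That a small perturbation can destabilize a Markov chain is shown in \cite{rrs98}; see \cite{rs18} for positive results.

The closest lower bound that we know is due to Yang, Wainwright and Jordan \cite{ywj16}. They show that without a cap on the model size, a Metropolis--Hastings chain for variable selection can be trapped in the full model for an exponential time. The idea that saturated models are dangerous is theirs. Their chain has the correct invariant distribution, and the trap affects its worst-case mixing time. In our examples the invariant distribution is wrong on the relevant variables, and in Theorem \ref{thm:main} the chain saturates from the empty model within a vanishing fraction of a sweep. Samplers with proved guarantees that begin with a sparse recovery step are developed in \cite{kstz25,kstz26}; our results do not bear on them.

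\subsection{Outline}
Section \ref{sec:algo} describes the sampler. Section \ref{sec:theory} gives the designs and the results, and Section \ref{sec:conclusion} lists what remains open. The proofs are in the appendix, which ends with two technical lemmas.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $P_F$ for the orthogonal projection on a subspace $F$, and $\mathbf e_1,\ldots,\mathbf e_n$ for the standard basis of $\rset^n$. The standard normal upper tail is $\bar\Phi$. We identify $\delta$ with the set of variables that it selects, and $X_\delta$ is the corresponding submatrix. Variables outside $S$ are called irrelevant. A sweep is $p/J$ iterations.

The law of the data is $\PP_\star$, and $\PP$ is the law of the chain given the data. Limits are taken as $n\to\infty$. A statement involving constants $c,C>0$ holds \emph{with high probability} if, for each $\eta>0$, the constants can be chosen so that it holds with $\PP_\star$-probability at least $1-\eta$ for all large $n$. Constants never depend on $n$, $k$ or $\delta$, and may change from line to line.

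\section{The sampler}\label{sec:algo}

As in Theorem 5 of \cite{aw21}, the coefficients are drawn exactly at each iteration. The models $\{\delta^{(k)},\ k\geq0\}$ then form a Markov chain.

\begin{algorithm}[Asynchronous sampler]\label{algo}
Start from $\delta^{(0)}=0$. Given $\delta^{(k)}=\delta$:
\begin{description}
\item[(STEP 1)] Draw $\theta$ from its conditional distribution given $\delta$ under (\ref{post}).
\item[(STEP 2)] Draw a uniform block $\sJ\subseteq\{1,\ldots,p\}$ of size $J$, and let $\vartheta=\delta\setminus\sJ$. For $j\in\sJ$ compute $G_j=\pscal{X_j}{Y-X\theta_\vartheta}$ and the log-odds
\begin{equation}\label{logit}
\ell_j=-\sa+\frac{\rho_0-1}{2}\theta_j^2+\theta_jG_j+R_j.
\end{equation}
\item[(STEP 3)] For $j\in\sJ$ set $\delta_j^{(k+1)}=\mathbf 1\{U_j<\ell_j\}$, where the $U_j$ are independent standard logistic variables. Leave the other indicators unchanged.
\end{description}
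\end{algorithm}

We consider two choices of the last term in (\ref{logit}):
\[
R_j=\tfrac12\theta_j^2G_j^2\quad\text{(boosted rule)},\qquad\qquad R_j=-\tfrac n2\theta_j^2\quad\text{(exact rule)}.
\]
The boosted rule gives Algorithm 2 of \cite{aw21}. Under the exact rule, $\theta_jG_j+R_j$ is the true change in log-likelihood when $j$ is added to $\vartheta$. For $J=1$ the exact rule is therefore a Gibbs sampler for (\ref{post}). In all cases the chain is finite, irreducible and aperiodic, and we write $\tilde\Pi$ for its invariant distribution.

We record the law of (STEP 1). Unselected coefficients are independent $\N(0,\rho_0^{-1})$ variables. Put $L_\delta\eqdef I_n+X_\delta X_\delta'$. The selected coefficients and the residual $r\eqdef Y-X\theta_\delta$ satisfy
\begin{equation}\label{refit}
(\theta_i)_{i\in\delta}\sim\N\left(X_\delta'L_\delta^{-1}Y,\ I-X_\delta'L_\delta^{-1}X_\delta\right),\qquad r\sim\N\left(L_\delta^{-1}Y,\ I_n-L_\delta^{-1}\right).
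\end{equation}
With $c_{ji}\eqdef\pscal{X_j}{X_i}/\sqrt n$, we have for $j\in\sJ$
\begin{equation}\label{score}
\frac{G_j}{\sqrt n}=\delta_j\sqrt n\,\theta_j+w_j,\qquad w_j\eqdef g_j+h_j,
\end{equation}
where
\[
g_j\eqdef\frac{\pscal{X_j}{r}}{\sqrt n},\qquad h_j\eqdef\sum_{i\in(\sJ\cap\delta)\setminus\{j\}}c_{ji}\theta_i.
\]
The term $h_j$ is the effect of the parallel update, and vanishes when $J=1$. Given $\delta$ and $\sJ$, all these variables are jointly Gaussian, and the $w_j$ are independent of the unselected coefficients.

\section{Loss of the signal}\label{sec:theory}

\begin{assumption}\label{H1}
\begin{enumerate}
\item $Y=X\theta_\star+V$, where $V\sim\N(0,I_n)$ is independent of $X$. The support of $\theta_\star$ is $S=\{1,\ldots,s\}$ with $s\geq1$ fixed, and $\|\theta_\star\|_\infty\leq1$.
\item $p\geq n^\gamma$ and $\su\geq\su_0$, for constants $\gamma>1$ and $\su_0>1$.
\item $n\tmin^2/(\su\log p)\to\infty$.
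\end{enumerate}
\end{assumption}

In particular $\log p=o(n)$. We set
\[
\eps\eqdef(n/p)^{1/10},
\]
so that $p^{-1/10}\leq\eps\leq p^{-c}$. We use two random designs. In both, the irrelevant columns are $X_i=\sqrt n\,\xi_i/\|\xi_i\|$, with $\xi_i$ independent $\N(0,\Sigma)$ vectors.

\begin{description}
\item[Isotropic design] $\Sigma=I_n$, and the relevant columns are drawn in the same way. This is the Gaussian design with normalized columns. We put $\kappa_j=0$ for $j\in S$.
\item[Flattened design] $\Sigma=\mathrm{diag}(0_s,\ \eps^2I_s,\ I_{n-2s})$, and for $j\in S$,
\[
X_j=\sqrt{\kappa_j}\,\mathbf e_j+\sqrt{n-\kappa_j}\,\mathbf e_{s+j},\qquad\kappa_j=\theta_{\star j}^{-2}.
\]
\end{description}
In the flattened design each relevant column is almost orthogonal to every other column, and yet lies close to their span. We put $\tau_j\eqdef\sqrt{n/(1+\kappa_j)}$. Thus $\tau_j=\sqrt n$ in the isotropic design, and $\tau_j\asymp\sqrt n\,|\theta_{\star j}|$ in the flattened design.

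Both designs are incoherent, and on both the posterior finds the signal.

\begin{proposition}\label{prop:post}
Assume H\ref{H1}. For either design, $\max_{i\neq l}|\pscal{X_i}{X_l}|\leq\sqrt{12\,n\log p}$ with $\PP_\star$-probability tending to one. Moreover there is a constant $K$ such that $\Pi(\delta\supseteq S,\ \|\delta\|_0\leq K\,\vert\,\D)\to1$ in $\PP_\star$-probability.
\end{proposition}
\begin{proof}
See Appendix \ref{app:post}.
\end{proof}

\subsection{The recommended tuning}

\begin{theorem}\label{thm:main}
Assume H\ref{H1} with $\su$ fixed. Run Algorithm \ref{algo} with the boosted rule, $\rho_0=n$ and $1\leq J\leq(p/n)^{1/20}$. Put $A\eqdef\sqrt{2\sa}=\sqrt{2\su\log p+\log n}$, and
\[
\psi_j(k)\eqdef\min\left\{\frac{1+kJ/p}{\sqrt A\,e^A},\ \frac{\tau_j}{A\,e^A}\right\}.
\]
With high probability the following hold for all $j\in S$.
\begin{enumerate}
\item For the flattened design, and also for the isotropic design if $J=1$,
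\begin{equation}\label{main:1}
\frac{\psi_j(k)}{C+\psi_j(k)}\ \leq\ \PP(\delta_j^{(k)}=1)\ \leq\ C\,\psi_j(k).
\end{equation}
The upper bound holds for all $k\geq0$, and the lower bound for all $k\geq p/J$.
\item For the isotropic design with any fixed $J$, and all $k\geq0$,
\begin{equation}\label{main:2}
\PP(\delta_j^{(k)}=1)\leq C\exp\left(-c(\log p)^{1/3}\right)\min\left\{1+\frac{kJ}{p},\ \sqrt n\right\}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

By (\ref{main:1}), the inclusion probability tends to zero when $\psi_j(k)\to0$, and to one when $\psi_j(k)\to\infty$. On the flattened design the threshold for the signal is therefore $\sqrt n\,|\theta_{\star j}|\asymp Ae^A$, and the threshold for the running time is $k\asymp(p/J)\sqrt A\,e^A$. Here are three concrete consequences.

\begin{corollary}\label{cor}
Fix any $\su>1$, $J\geq1$, $\gamma>1$ and $m\geq1$. In each case below there are nonrandom designs, with $\|X_i\|=\sqrt n$ and $c_0=12$, for which the left side of (\ref{aw:claim}) tends to one under standard Gaussian noise, uniformly over the stated range of $k$.
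\begin{enumerate}[(i)]
\item $s=1$, $\theta_{\star1}=1$, $p=\lceil\exp((\log n)^4)\rceil$, and all $k$.
\item $s=2$, $\theta_{\star1}=1$, $\theta_{\star2}=(\log n)^m/\sqrt n$, $p=\lceil n^\gamma\rceil$, and all $k$.
\item $s=1$, $\theta_{\star1}=1$, $p=\lceil n^\gamma\rceil$, and $k\leq p\exp((\log p)^{1/4})$.
\end{enumerate}
\end{corollary}
\begin{proof}
Use (\ref{main:2}) for (i) and (iii), and (\ref{main:1}) with the flattened design and $j=2$ for (ii). By Proposition \ref{prop:post}, the infimum over the range of $k$ of the maximum inside (\ref{aw:claim}) tends to one in $\PP_\star$-probability. So does its conditional expectation given $X$. Choose an incoherent realization of $X$ on which that conditional expectation is $1-o(1)$.
\end{proof}

\begin{remark}
In each case $\|\theta_\star\|_\infty=1$. Whatever $C_1$ and $C_2$ are, (\ref{aw:cond}) holds for a large fixed $\su$ and all large $n$. Each case therefore contradicts Theorem 5 of \cite{aw21}. The faulty step is Lemma 7 there, according to which $\|\delta^{(k)}\|_0\leq s+2\log p$ with probability at least $1-1/p$. Its proof bounds the probability of one false inclusion by $1/2$ and multiplies these bounds. It omits the number of ways to place the false inclusions among the $kJ$ updates.
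\end{remark}

\subsection{Other tunings and the exact rule}
We now allow either rule and any $\rho_0\geq n$. For an unselected variable, the log-odds (\ref{logit}) become positive with constant probability once $|w_j|$ is of order
\[
B\eqdef\sqrt{2\sa\rho_0/n}\quad\text{(boosted rule)},\qquad\qquad B\eqdef\sa\sqrt{\rho_0/n}\quad\text{(exact rule)}.
\]

\begin{theorem}\label{thm:mask}
Assume H\ref{H1} and take the flattened design. Let $J\geq2$ and $\rho_0\geq n$. Suppose that $J$, $\sa$ and $\rho_0/n$ are all $n^{o(1)}$, and that
\begin{equation}\label{cond:B}
B^2=o\left((\log n)^3+\frac{J(\log n)^2}{\sa}\right).
\end{equation}
Then with high probability, for all $j\in S$,
\begin{equation}\label{mask:bound}
\tilde\Pi(\delta_j=1)\leq C\sqrt{\rho_0}\,|\theta_{\star j}|\times\begin{cases}e^{-\sa/2}&\text{for the exact rule},\\ e^{-\sa/2}+e^{-B/4}&\text{for the boosted rule}.\end{cases}
\end{equation}
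The right side is at most $n^{-1/4+o(1)}$ for the exact rule. The same is true for the boosted rule if $B\geq3\log n$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:mask}.
\end{proof}

For example, take the exact rule with $\rho_0=n$, $\su$ fixed, $p=\lceil n^\gamma\rceil$ and all relevant coefficients equal to one. Then $B\asymp\log n$, and (\ref{cond:B}) holds. Hence $\tilde\Pi(\delta\supseteq S)\to1$ for $J=1$, whereas $\tilde\Pi(\delta\cap S=\emptyset)\to1$ for $J=2$. The second conclusion also holds for the boosted rule with $\rho_0=n$ and $\su=(\log n)^{3/2}$, a choice allowed by (\ref{aw:cond}).

One can escape (\ref{cond:B}) by taking $\rho_0$ very large, but then relevant variables cannot enter either. For large blocks no value of $\rho_0\geq n$ avoids both problems.

\begin{theorem}\label{thm:notuning}
Assume H\ref{H1} with $s=1$, $\su$ fixed and $p=\lceil n^\gamma\rceil$, and take the flattened design. Suppose that $J=n^{o(1)}$, that $n\tmin^2\leq(\log n)^m$ for a fixed $m$, and that
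\[
n\tmin^2=o(J\log p).
\]
Then for either rule, every sequence $\rho_0\geq n$ and every fixed $T$,
\[
\min\left\{\max_{k\leq Tp/J}\PP(\delta_1^{(k)}=1),\ \ \tilde\Pi(\delta_1=1)\right\}\to0\qquad\text{in $\PP_\star$-probability}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:notuning}.
\end{proof}

Consider any bound of the form (\ref{aw:claim}) with $\su$ fixed and constants uniform over $\|\theta_\star\|_\infty\leq1$. Theorem \ref{thm:notuning} shows that its sample size condition cannot be of order $o(J)\,\tmin^{-2}\log p$, however $\rho_0\geq n$ is chosen.

\section{Concluding remarks}\label{sec:conclusion}

A guarantee that mentions only the relevant variables looks weaker than one in total variation. Our examples show that it still depends on controlling the irrelevant variables, because enough of them can replace the signal.

The results have three limits. First, they require $p\geq n^\gamma$ and their asymptotics set in slowly, so they do not contradict the simulations of \cite{aw21}, where $p=2n$. Second, Theorem \ref{thm:mask} concerns the invariant distribution only, and its proof allows the chain to behave well for an exponentially long time. Third, the thresholds in (\ref{main:1}) are exact for the designs considered, but we do not prove that they suffice for every incoherent design.

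All our examples pass through models with more than $n$ variables. A cap on $\|\delta\|_0$, as in \cite{ywj16}, excludes such models and is the natural modification to study.

\appendix

\section{Proof of Proposition \ref{prop:post}}\label{app:post}

The incoherence bound is part of Lemma \ref{lem:design}(a). For the rest we use the standard device of bounding the normalizing constant from below, as in \cite{csv15}. Let $f_\star$ be the $\N(X\theta_\star,I_n)$ density and $f_\delta$ the $\N(0,L_\delta)$ density. Then $\Pi(\delta\vert\D)\propto p^{-\su\|\delta\|_0}f_\delta(Y)$. We have $\det L_S\leq(1+n)^s$, and
\[
Y'L_S^{-1}Y=\min_v\left\{\|Y-X_Sv\|^2+\|v\|^2\right\}\leq\|V\|^2+s.
\]
Therefore $f_S(Y)\geq c\,p^{-s}f_\star(Y)$, and
\begin{equation}\label{post:bound}
\Pi(\delta\vert\D)\leq Cp^{(\su+1)s}\,p^{-\su\|\delta\|_0}\,f_\delta(Y)/f_\star(Y).
\end{equation}
The last ratio has expectation one. Choose an integer $K$ with $(\su-1)K\geq(\su+1)s$ for all $\su\geq\su_0$. Summing (\ref{post:bound}) gives $\PE_\star\Pi(\|\delta\|_0>K\vert\D)\leq Cp^{-(\su-1)}\to0$.

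Now let $\|\delta\|_0\leq K$ and $\delta\not\supseteq S$. For $\theta$ supported on $\delta$, the vector $v=\theta_\star-\theta$ has at most $K+s$ nonzero entries, and $\|v\|\geq\tmin$. On the event of Lemma \ref{lem:design}(a), $\|Xv\|^2\geq n\|v\|^2/2$ and $|\pscal{Xv}{V}|\leq C\|v\|\sqrt{n\log p}$. By H\ref{H1}(3),
\[
\frac{f_\delta(Y)}{f_\star(Y)}\leq\sup_v\exp\left(-\tfrac12\|Xv\|^2-\pscal{Xv}{V}\right)\leq e^{-n\tmin^2/8}.
\]
Since $\sum_\delta p^{-\su\|\delta\|_0}\leq2$, these models have posterior mass at most $Cp^{(\su+1)s}e^{-n\tmin^2/8}\to0$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The following conventions apply to the rest of the appendix. Let $H$ be the range of $\Sigma$. We work on the event of Lemma \ref{lem:design}, intersected with $\{\|P_{H^\perp}Y\|\leq C\}$, and take $n$ large. This event has high probability, because $P_{H^\perp}Y=0$ in the isotropic design, while in the flattened design its $s$ coordinates are $\mathrm{sign}(\theta_{\star j})+V_j$.

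Let $M(\delta)\eqdef|\delta\setminus S|$ and $M_k\eqdef M(\delta^{(k)})$. We call $\delta$ \emph{saturated} if $M(\delta)\geq\eps p$. We write $N_+$ and $N_-$ for the numbers of irrelevant variables that enter and leave in one iteration. We will use
\begin{equation}\label{elem}
e^{x-y}\leq e^x-(1-e^{-y}),\qquad x,y\geq0.
\end{equation}
Fix $j\in S$. For a model $\delta$, the probability that $\delta_j$ changes, given that $j\in\sJ$, is written $\alpha(\delta)$ if $\delta_j=0$ and $\beta(\delta)$ if $\delta_j=1$.

In this section $A^2\asymp\log p$, $\tau_j/A\to\infty$ and $J\leq\eps^{-1/2}$. Put $z_i=\sqrt n\,\theta_i$. By (\ref{logit}) and (\ref{score}), a variable $i\in\sJ$ is selected after the update if and only if
\begin{equation}\label{incl}
(1-n^{-1})z_i^2+\big(1+z_i(\delta_iz_i+w_i)\big)^2>A^2+1+2U_i.
\end{equation}

\step{(a) Saturation within a fraction of a sweep}
We show that
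\begin{equation}\label{sat}
\PP(M_k<\eps p)\leq e^{-\sqrt p}\qquad\text{for all }k\geq k_0\eqdef\lceil256\sqrt\eps\,p/J\rceil.
\end{equation}
Let $M(\delta)\leq4\eps p$. Define $t$ by $\bar\Phi(t)=\eps^{1/4}$, so that $t^2\geq c\log p$. By Lemma \ref{lem:design}(c), with probability at least $1/2$ the residual satisfies $r'\Sigma r\geq cn\log\log p/\log p$. Fix such an $r$. By Lemma \ref{lem:design}(b), at least $\eps^{1/4}p/2$ unselected irrelevant variables $i$ have $\pscal{\xi_i}{r}\geq t\sqrt{r'\Sigma r}$. For each of them,
\[
t\,g_i=\frac{t\pscal{\xi_i}{r}}{\|\xi_i\|}\geq c\sqrt{\log p\,\log\log p}\geq A.
\]
Such an $i$ belongs to $\sJ$ with probability $J/p$. Given that, $\sJ\cap\delta=\emptyset$ with probability at least $1/2$, and then $w_i=g_i$. If also $z_i\geq t$ and $U_i\leq0$, then (\ref{incl}) holds. Hence
\[
\PE[N_+\vert\delta]\geq J\sqrt\eps/16,\qquad\text{whereas}\qquad\PE[N_-\vert\delta]\leq4J\eps.
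\]
Both counts are at most $J$. So (\ref{elem}) gives
\[
\PE\left[e^{(N_--N_+)/J}\,\big\vert\,\delta\right]\leq1+\frac{2\,\PE[N_-\vert\delta]}{J}-\frac{\PE[N_+\vert\delta]}{2J}\leq1-\frac{\sqrt\eps}{64}.
\]
If instead $M_k>4\eps p$, then $e^{-M_{k+1}/J}\leq e^{1-4\eps p/J}$. It follows that
\[
\PE e^{-M_{k+1}/J}\leq\left(1-\frac{\sqrt\eps}{64}\right)\PE e^{-M_k/J}+e^{1-4\eps p/J}.
\]
Thus $\PE e^{-M_k/J}\leq C\eps^{-1/2}e^{-4\eps p/J}$ for $k\geq k_0$. Markov's inequality and $\eps p/J\geq p^{0.85}$ give (\ref{sat}).

\step{(b) Entry of a relevant variable}
In the setting of part (1), we show that for all saturated $\delta$ with $\delta_j=0$,
\begin{equation}\label{alpha}
\alpha(\delta)\asymp e^{-A}/\sqrt A.
\end{equation}
Fix the block and drop the index $j$. The variable $z$ is standard normal and independent of $w$. By Lemma \ref{lem:sat}(b), $w$ is Gaussian with mean $O(A^{-1})$ and variance $1+O(A^{-2})$. On $[-3\sqrt A,3\sqrt A]$ its density is therefore within a constant factor of the standard normal density. Both laws give mass $O(e^{-2A})$ to the complement of this interval. The product of two independent standard normal variables has density $K_0(|x|)/\pi\sim e^{-|x|}/\sqrt{2\pi|x|}$, where $K_0$ is the modified Bessel function. Consequently $\PP(zw\geq A)$ and $\PP(|zw|\geq A-6)$ are both of order $e^{-A}/\sqrt A$.

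If $zw\geq A$ and $U\leq0$, then (\ref{incl}) holds. This gives the lower bound. Outside an event of probability $2e^{-2A}$ we have $z^2\leq4A$ and $U\geq-2A$. Then (\ref{incl}) forces $(1+zw)^2>A^2-8A$, and so $|zw|\geq A-6$. Thus
\begin{equation}\label{alpha:up}
\alpha(\delta)\leq2e^{-2A}+\PP(|zw|\geq A-6),
\end{equation}
which gives the upper bound.

\step{(c) Exit of a relevant variable}
In the same setting, we show that for all saturated $\delta$ with $\delta_j=1$,
\begin{equation}\label{beta}
\beta(\delta)\asymp\sqrt A/\tau_j.
\end{equation}
By Lemma \ref{lem:sat}(a,b), $\PE w^2\leq C$, so Lemma \ref{lem:sat}(c) applies. The event $\{|z|\leq\sqrt A/2,\ |w|\leq\sqrt A/2,\ U\geq0\}$ has probability at least $c\sqrt A/\tau_j$, and (\ref{incl}) fails on it.

Conversely, suppose that (\ref{incl}) fails and $U\leq A^2$. Then $|z|\leq2A$ and $|z(z+w)|\leq2A$. So either $|z|\leq2\sqrt A$ or $|w|\geq\sqrt A$. By Lemma \ref{lem:sat}(c),
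\[
\beta(\delta)\leq e^{-A^2}+C\big(\sqrt A+Ae^{-cA}\big)/\tau_j.
\]
Since $e^{-A^2}\leq1/n$, this proves (\ref{beta}).

\step{(d) Proof of part (1)}
Let $\alpha_-\leq\alpha_+$ and $\beta_-\leq\beta_+$ be the lower and upper bounds in (\ref{alpha}) and (\ref{beta}). Put $x_k=\PP(\delta_j^{(k)}=1)$ and $t_k=kJ/p$. For $k\leq k_0$ we have $x_k\leq t_{k_0}\leq C\sqrt\eps\leq\alpha_+$. For $k\geq k_0$, (\ref{sat}) gives
\[
\alpha_-(1-x_k)-\beta_+x_k-2e^{-\sqrt p}\ \leq\ \frac pJ(x_{k+1}-x_k)\ \leq\ \alpha_+-\beta_-x_k+2e^{-\sqrt p}.
\]
The term $e^{-\sqrt p}$ is negligible compared with $\alpha_-$ and $\beta_-$. Iterating the right inequality gives, for all $k\geq0$,
\begin{equation}\label{x:up}
x_k\leq C\alpha_+\min\{1+t_k,\ 1/\beta_-\}.
\end{equation}
This is the upper bound in (\ref{main:1}). Iterating the left inequality gives, for $t_k\geq1$,
\[
x_k\geq\frac{\alpha_--2e^{-\sqrt p}}{\alpha_-+\beta_+}\left(1-e^{-(\alpha_-+\beta_+)t_k/2}\right).
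\]
Here $\psi_j(k)\asymp\min\{\alpha_-t_k,\ \alpha_-/\beta_+\}$. So the right side is at least $c\min\{1,\psi_j(k)\}$, and also at least $1-C/\psi_j(k)$. Together these give the lower bound in (\ref{main:1}), with a larger $C$.

\step{(e) Proof of part (2)}
Let $\delta$ be saturated, and average over the block. The bound (\ref{alpha:up}) remains valid. Put $y=(A/(2J))^{1/3}$. If $|z_jw_j|\geq A-6$, then one of $|z_j|$, $|g_j|$, $|c_{ji}|$ and $|\delta_i\theta_i|$, for $i\in\sJ\setminus\{j\}$, exceeds $y$. Each of these $2J$ events has probability at most $Ce^{-cy^2}$. For $g_j$ and $\theta_i$ this follows from Lemma \ref{lem:sat}(a). For $c_{ji}$ with $i$ uniform it follows from Lemma \ref{lem:design}(b) with $v=X_j$, since $\eps^4+s/p\leq e^{-A}$. Hence $\alpha(\delta)\leq C\exp(-c(\log p)^{1/3})$.

By Lemma \ref{lem:design}(b) again, with probability at least $c$ all $i\in\sJ\setminus\{j\}$ have $|c_{ji}|\leq2$. For such a block $\PE w_j^2\leq C$, and the lower bound in paragraph (c) applies. Hence $\beta(\delta)\geq c/\sqrt n$. The derivation of (\ref{x:up}), with these two bounds, gives (\ref{main:2}). \qed

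\section{Proof of Theorem \ref{thm:mask}}\label{app:mask}

Put $\varrho=\rho_0/n\geq1$. For an unselected variable $l\in\sJ$, the variable $Z_l\eqdef\sqrt{\rho_0}\,\theta_l$ is standard normal, and $\theta_lG_l=Z_lw_l/\sqrt\varrho$. If $|Z_l|\leq\sqrt n$, then under either rule
\begin{equation}\label{entry:suff}
Z_lw_l\geq0\ \Longrightarrow\ \ell_l\geq-\sa-1,\qquad\qquad Z_lw_l\geq2B\ \Longrightarrow\ \ell_l\geq0.
\end{equation}
Since $\eps\leq n^{-c}$, we have $J\leq\eps^{-1/2}$ for large $n$, and Lemma \ref{lem:sat} applies.

\step{(a) Variables rarely leave a saturated model}
Let $\delta$ be saturated, and fix the block. For a selected $i\in\sJ$, completing the square in (\ref{logit}) gives, under either rule,
\[
\ell_i\geq-\sa+\frac{n-1}{2}\theta_i^2-\frac{1+w_i^2}{2}.
\]
By Lemmas \ref{lem:design}(a) and \ref{lem:sat}(a), $w_i$ is Gaussian with $\PE w_i^2\leq CJ^2\log p=n^{o(1)}$. So outside an event of probability $\exp(-n^{0.1})$, all $i\in\sJ$ have $|w_i|\leq n^{0.1}$ and $U_i\leq n^{0.2}$. In that case $i$ can leave only if $|\theta_i|\leq2n^{-0.4}$.

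By Lemma \ref{lem:sat}(a), the vector of selected irrelevant coefficients in the block is the sum of a $\N(0,I/4)$ vector and an independent Gaussian vector. Given the latter, the events $\{|\theta_i|\leq2n^{-0.4}\}$ are independent, each with probability at most $Cn^{-0.4}$. Therefore
\begin{equation}\label{exit:mgf}
\PE[e^{N_-}\vert\delta]\leq(1+Cn^{-0.4})^J+e^J\exp(-n^{0.1})\leq1+n^{-1/3}.
\end{equation}

\step{(b) Selected variables recruit new ones}
We choose $x,t\geq1$ and $\phi\in(0,1)$ such that, with $q\eqdef\bar\Phi(2x)$ and $N_0\eqdef\max\{1,Jq\phi/16\}$,
\begin{equation}\label{params}
\begin{gathered}
x,t=o(\sqrt{\log n}),\qquad\phi=n^{-o(1)},\qquad\sa\phi=o(q),\\
x\sqrt{N_0}\geq4,\qquad t^2x\sqrt{N_0}\geq8B.
\end{gathered}
\end{equation}
If $J\leq\sa\log n$, then (\ref{cond:B}) gives $B^2=o((\log n)^3)$. We take $x=t=2B^{1/3}$, which tends to infinity, and $\phi=q/\sa^2$. If $J>\sa\log n$, then (\ref{cond:B}) provides $\eta\to0$ with $\eta\geq(\log n)^{-1/2}$ and $B^2\leq\eta^4J(\log n)^2/\sa$. We take $x=1$, $t^2=\eta\log n$ and $\phi=\eta/\sa$. Then $N_0\geq c\eta J/\sa\to\infty$ and $t^4N_0\geq cB^2/\eta$. So (\ref{params}) holds in both cases, and $q=n^{-o(1)}$.

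Put $m_0=\phi p$ and $m_1=qp/2$. Let $\delta$ satisfy $m_0\leq M<m_1$, where $M=M(\delta)$. It is saturated because $\phi\geq\eps$. Call two irrelevant variables $i,l$ neighbours if $|c_{li}|\geq x$. By Lemma \ref{lem:design}(a), $X_i'\Sigma X_i\geq n/2$ and $\|\xi_l\|\leq\sqrt{2n}$. Lemma \ref{lem:design}(b) with $v=X_i$ then shows that each $i$ has at least $qp$ neighbours, of which at least $qp/2$ are unselected. There are thus at least $Mqp/2$ pairs of a selected variable and an unselected neighbour. It follows that at least $qp/4$ unselected variables $l$ have at least $Mq/4$ selected neighbours.

List the block in random order. With probability at least $q/4$ its first element is such an $l$. The proportion of selected neighbours of $l$ among the other $J-1$ elements then has mean at least $\phi q/4$. So it exceeds $\phi q/8$ with probability at least $\phi q/8$, in which case the block contains at least $N_0$ of them. The block meets $S$ with probability at most $sJ/p$. Altogether, with probability $n^{-o(1)}$, the block avoids $S$ and contains an unselected $l$ together with $N_0$ or more of its selected neighbours.

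For such a block, Lemma \ref{lem:sat}(a) shows that $w_l$ has standard deviation at least $x\sqrt{N_0}/2-1\geq x\sqrt{N_0}/4$. Whatever its mean, $|w_l|\geq tx\sqrt{N_0}/4$ with probability at least $\bar\Phi(t)$. Given $w_l$, with probability at least $\bar\Phi(t)/2$ the variable $Z_l$ has the same sign and $t\leq|Z_l|\leq\sqrt n$. Then $Z_lw_l\geq2B$, and by (\ref{entry:suff}) $l$ enters with probability at least $1/2$. Hence $\PP(N_+\geq1\vert\delta)\geq n^{-o(1)}$, uniformly in $\delta$. With (\ref{elem}) and (\ref{exit:mgf}), this gives
\begin{equation}\label{drift}
\PE\left[e^{N_--N_+}\,\big\vert\,\delta\right]\leq1-n^{-1/4}\qquad\text{whenever }m_0\leq M(\delta)<m_1.
\end{equation}

\step{(c) The invariant distribution is saturated}
Let $M(\delta)<m_0+1$. With probability $1-o(1)$, the block contains an unselected irrelevant variable and $N_-=0$. For saturated $\delta$ this uses (\ref{exit:mgf}); otherwise the block avoids $\delta$ with probability $1-o(1)$. This event does not involve the variables $Z_l$ and $U_l$ of any unselected $l$. By the first implication in (\ref{entry:suff}), $M$ therefore increases with probability at least $ce^{-\sa}\geq e^{-2\sa}$. So from any state, the chain reaches $\{M\geq m_0+1\}$ within $m_0+2$ steps with probability at least $e^{-2\sa(m_0+2)}$.

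By (\ref{drift}), $e^{-M_k}$ is a supermartingale while $M_k\in[m_0,m_1)$. From $M\in[m_0+1,m_1)$, the chain leaves this interval downwards with probability at most $1/e$. It stays inside for $p^2$ steps with probability at most $e^p(1-n^{-1/4})^{p^2}=o(1)$. So from any state it reaches $\{M\geq m_1\}$ within $2p^2$ steps with probability at least $\pi_0\eqdef\frac12e^{-2\sa(m_0+2)}$.

Put $k_1=2p^2\lceil p/\pi_0\rceil$. The chain fails to reach $\{M\geq m_1\}$ by time $k_1$ with probability at most $e^{-p}$. Each later excursion below $m_1$ starts at $M\geq m_1-J$. By the supermartingale property, it goes below $m_0$ with probability at most $e^{-(m_1-J-m_0)}$. Hence, from any initial state,
\[
\PP(M_{k_1}<m_0)\leq e^{-p}+k_1e^{-(m_1-J-m_0)}\leq e^{-\sqrt p},
\]
because $\sa m_0=o(m_1)$ and $m_1=pn^{-o(1)}$. Starting from $\tilde\Pi$, we get $\tilde\Pi(M<\eps p)\leq e^{-\sqrt p}$.

\step{(d) The relevant variables}
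Let $\delta$ be saturated with $\delta_j=0$, and drop the index $j$. By Lemma \ref{lem:sat}(b), $w$ is Gaussian with mean $o(1)$ and variance $1+o(1)$. Under the exact rule $\ell\leq-\sa+(Z^2+w^2)/2$. Since $\PP(U<y)\leq e^{y/2}$ for all real $y$, we get $\alpha(\delta)\leq Ce^{-\sa/2}$.

Under the boosted rule, entry requires $Z^2+(1+Zw/\sqrt\varrho)^2>2\sa+2U$. So either $Z^2/2-U>3\sa/4$, or $|1+Zw/\sqrt\varrho|>\sqrt{\sa/2}$. The second alternative implies $|Zw|\geq B/3$. Both $\PE\exp(\frac23(Z^2/2-U))$ and $\PE\exp(\frac34|Zw|)$ are bounded. Hence $\alpha(\delta)\leq C(e^{-\sa/2}+e^{-B/4})$.

Now let $\delta$ be saturated with $\delta_j=1$. By Lemma \ref{lem:sat}(c), the event $\{|\theta_j|\leq\rho_0^{-1/2},\ |w|\leq C\}$ has probability at least $c/(\tau_j\sqrt\varrho)$. On it $\ell\leq-\sa+O(1)\leq0$. So $\beta(\delta)\geq c/(\sqrt{\rho_0}\,|\theta_{\star j}|)$.

Write $\alpha_+$ and $\beta_-$ for these bounds. At stationarity the flows into and out of $\{\delta_j=1\}$ are equal. By paragraph (c),
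\[
\beta_-\left(\tilde\Pi(\delta_j=1)-e^{-\sqrt p}\right)\leq\alpha_++e^{-\sqrt p}.
\]
As $e^{-\sqrt p}\leq e^{-\sa}$, this proves (\ref{mask:bound}). The last two assertions follow from $\sa\geq\frac32\log n$ and $\rho_0=n^{1+o(1)}$. \qed

\section{Proof of Theorem \ref{thm:notuning}}\label{app:notuning}

Put $b=\sqrt n\,\tmin$, $\varrho=\rho_0/n$, and $B_0^2=\max\{(\log n)^{5/2},\ b\sqrt{J\log p}\}$. The assumptions imply $J\to\infty$. By passing to subsequences, we may treat two cases separately.

\step{Case 1: $B\leq B_0$}
Here $\varrho\leq B^2=n^{o(1)}$ and $\sa\asymp\log n$. Since $b\sqrt{J\log p}=o(J\log n)$, condition (\ref{cond:B}) holds. Theorem \ref{thm:mask} gives
\[
\tilde\Pi(\delta_1=1)\leq CbB\left(e^{-\sa/2}+e^{-B/4}\right).
\]
This tends to zero, because $b$ is polylogarithmic and $B\geq\sqrt{\log n}$.

\step{Case 2: $B>B_0$}
Here $b=o(B)$. If $\varrho\leq n$ then $\sa\leq C\log n$. So in all cases $\varrho\geq c(\log n)^{3/2}$ under the boosted rule, and $\varrho\geq c(\log n)^{1/2}$ under the exact rule.

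Suppose that the chain is at the empty model. By Lemma \ref{lem:design}(a), $|w_1|\leq2b$, and $|w_i|\leq C\sqrt{\log p}$ for $i\neq1$. Put $y_i=Z_iw_i/\sqrt\varrho=\theta_iG_i$. For $i\neq1$ we have $y_i^2=o(1)Z_i^2$ under the boosted rule. Under the exact rule, $|y_i|\leq(Z_i^2+w_i^2)/\sqrt\varrho=o(1)Z_i^2+o(\sa)$. In both cases
\[
\ell_i\leq-(1-o(1))\sa+(1+o(1))Z_i^2/2.
\]
Fix $\nu\in(1/\su,1)$. When it is in the block, the variable $i$ enters with probability at most $\PE e^{\nu\ell_i}\leq Ce^{-(1-o(1))\nu\sa}=o(1/p)$.

For the relevant variable, $|y_1|=o(\sqrt\sa)|Z_1|$ under the boosted rule, and $|y_1|=o(\sa)|Z_1|$ under the exact rule. So $\ell_1\to-\infty$ in probability, and its entry probability is $o(1)$. In $Tp/J$ iterations each variable is in the block $T$ times on average. The chain therefore stays at the empty model throughout with probability $1-o(1)$. \qed

\section{Technical lemmas}

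In the isotropic design let $F$ be the orthogonal complement of the span of the relevant columns, and condition on those columns. In the flattened design let $F$ be the span of $\mathbf e_{2s+1},\ldots,\mathbf e_n$. In both cases $F$ is orthogonal to the relevant columns, $d\eqdef\dim F\geq n-2s$, and
\[
\Sigma\succeq P_F,\qquad\Sigma\succeq\eps^2P_H.
\]
For $i\notin S$, the $P_F\xi_i$ are independent standard Gaussian vectors in $F$. Part (d) of the next lemma uses the small-ball argument of \cite{km15}.

\begin{lemma}\label{lem:design}
Assume H\ref{H1}. For either design, the following hold with $\PP_\star$-probability tending to one.
\begin{enumerate}[(a)]
\item For $i\notin S$, $\frac34n\leq\|P_F\xi_i\|^2\leq\|\xi_i\|^2\leq\frac32n$. Also $\|P_FV\|^2\geq n/2$, $\|Y\|\leq C\sqrt n$ and $\max_i|\pscal{X_i}{V}|\leq2\sqrt{n\log p}$. For $i\neq l$, $|c_{il}|\leq\sqrt{12\log p}$. In the flattened design, $|c_{ji}|\leq\eps\sqrt{12\log p}$ for $j\in S$ and $i\neq j$.
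\item For every $v\in\rset^n$ and every interval $I$, the proportion of $i\notin S$ with $\pscal{\xi_i}{v}\in I$ is within $\eps^4$ of the $\N(0,v'\Sigma v)$ probability of $I$.
\item For every model $\delta$, the residual in (\ref{refit}) satisfies $r'\Sigma r\geq cn\log\log p/\log p$ with probability at least $1/2$.
\item For every saturated $\delta$, $L_\delta\succeq I_n+\lambda P_H$, where $\lambda\eqdef n\eps^{-5}/64$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) These follow from Gaussian and chi-square tail bounds and a union bound, since $\log p=o(n)$. For the inner products, note that given $X_l$, the variable $\pscal{\xi_i}{X_l}$ is centered Gaussian with variance at most $n$. The variance is at most $\eps^2n$ if the design is flattened and $l\in S$. The relevant columns of the flattened design are mutually orthogonal.

(b) For a class of sets of VC dimension $D$ and $N$ i.i.d.\ points, the expected maximal difference between empirical and true probabilities is at most $C\sqrt{D/N}$ (\cite[Theorem 8.3.23]{v18}). The sets $\{x:\pscal{x}{v}\in I\}$ have VC dimension $O(n)$. The bound is therefore $C\sqrt{n/p}=C\eps^5$, and Markov's inequality concludes.

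(c) Put $\omega=\frac18\log\log p$ and $m=\lfloor n\omega/\log p\rfloor$. Then $m\to\infty$ and $m=o(n)$. There are at most $p^m\leq e^{n\omega}$ sets $T$ of $m$ irrelevant variables. Let $\Xi_T$ be the $d\times m$ standard Gaussian matrix with columns $P_F\xi_i$, $i\in T$. We establish two facts, for all $T$ simultaneously.

First, the squared distance from $P_FV/\|P_FV\|$ to the range of $\Xi_T$ has the $\mathrm{Beta}((d-m)/2,m/2)$ law. It is at most $x$ with probability at most $2^{d/2}x^{(d-m)/2}$. For $x=e^{-4\omega}=(\log p)^{-1/2}$ this is at most $2^{n/2}e^{-4n\omega/3}$. By a union bound and (a), the squared distance from $P_FV$ to each of these ranges is at least $n(\log p)^{-1/2}/2\geq m$.

Second, the Frobenius distance from $\Xi_T$ to the matrices of rank at most $m/2$ is a $1$-Lipschitz function of $\Xi_T$. The smallest singular value of $\Xi_T$ has mean at least $\sqrt d-\sqrt m$ (\cite[Theorem II.13]{ds01}). So this distance has mean at least $\sqrt{m/2}\,(\sqrt d-\sqrt m)\geq\sqrt{mn}/2$. By Gaussian concentration it is below $\sqrt{mn}/4$ with probability at most $e^{-mn/32}$, and $p^me^{-mn/32}\to0$. Hence every $\Xi_T$ has at least $m/2$ singular values of size at least $\sqrt n/4$.

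Now take any $\delta$. If $M(\delta)\leq m$, then $P_Fr$ equals $P_FV$ minus an element of the range of some $\Xi_T$. The first fact gives $\|P_Fr\|^2\geq m$. If $M(\delta)>m$, the second fact and (a) show that $L_\delta$ has at least $m/2$ eigenvalues of size at least $2$. The span of the corresponding eigenvectors meets $F$ in a subspace of dimension $m'\geq m/2-2s$. By (\ref{refit}), the projection of $r$ on this subspace has covariance at least $I/2$. So $\|P_Fr\|^2$ stochastically dominates $\frac12\chi^2_{m'}$, and exceeds $m/8$ with probability at least $1/2$. In both cases we conclude with $r'\Sigma r\geq\|P_Fr\|^2$.

(d) Let $v\in H$ be a unit vector, so that $v'\Sigma v\geq\eps^2$. By (b), at most $\eps p/2$ irrelevant variables have $|\pscal{\xi_i}{v}|\leq\eps^2/4$. At least $\eps p/2$ selected irrelevant variables therefore have $\pscal{X_i}{v}^2\geq\eps^4/32$. Thus $\sum_{i\in\delta\setminus S}\pscal{X_i}{v}^2\geq p\eps^5/64=\lambda$. The irrelevant columns lie in $H$, so the claim follows.
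\end{proof}

\begin{lemma}\label{lem:sat}
Assume H\ref{H1}, the conclusions of Lemma \ref{lem:design}, and $\|P_{H^\perp}Y\|\leq C$. Fix a saturated $\delta$ and a block $\sJ$ of size $J\leq\eps^{-1/2}$. For large $n$ the following hold.
\begin{enumerate}[(a)]
\item Every selected $\theta_i$ and every $g_i$ has mean $O(1)$ and variance at most one. The covariance matrix of $(\theta_i)_{i\in(\sJ\cap\delta)\setminus S}$ is at least $I/4$.
\item Let $j\in S\cap\sJ$. If $\delta_j=0$, then $g_j$ has mean $O(\tau_j^{-1})$ and variance $1-O(\tau_j^{-2})$. In the flattened design, $\PE h_j^2\leq C\eps\log p$ for either value of $\delta_j$.
\item Let $j\in S\cap\sJ$ and $\delta_j=1$. The density of $z=\sqrt n\,\theta_j$ is at most $C/\tau_j$ everywhere, and at least $c/\tau_j$ on $[-\tau_j,\tau_j]$. If $\PE w_j^2\leq C$, then given any value of $z$ in this interval, $w_j$ is Gaussian with mean and variance $O(1)$.
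\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:design}(d), every saturated $\delta$ satisfies
\begin{equation}\label{Linv}
L_\delta^{-1}\preceq P_{H^\perp}+\lambda^{-1}P_H,\qquad\text{and hence}\qquad Y'L_\delta^{-1}Y\leq C.
\end{equation}

(a) We have $\|X_\delta'L_\delta^{-1}Y\|^2+\|L_\delta^{-1}Y\|^2=Y'L_\delta^{-1}Y$. The claims on means and variances then follow from (\ref{refit}). The irrelevant columns lie in $H$. So the covariance matrix in question is at least $(1-Jn/\lambda)I$, and $Jn/\lambda=64J\eps^5\to0$.

(b) The model $\delta\setminus\{j\}$ is saturated. Let $L=L_{\delta\setminus\{j\}}$, $\kappa=X_j'L^{-1}X_j$ and $\mu=X_j'L^{-1}Y$. We have $X_j=\sqrt{\kappa_j}\,\mathbf e_j+P_HX_j$. In the flattened design $\mathbf e_j$ is orthogonal to $H$ and to all other columns, so $L\mathbf e_j=\mathbf e_j$. In both designs, (\ref{Linv}) and the Cauchy--Schwarz inequality give
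\[
\kappa_j\leq\kappa\leq\kappa_j+n/\lambda\leq\kappa_j+1,\qquad|\mu|\leq C\sqrt\kappa.
\]
If $\delta_j=0$, then $g_j\sim\N(\mu/\sqrt n,\ 1-\kappa/n)$ by (\ref{refit}), which proves the first claim. In the flattened design, (a) and Lemma \ref{lem:design}(a) give $\PE h_j^2\leq CJ^2\eps^2\log p\leq C\eps\log p$.

(c) By (\ref{refit}) and the Sherman--Morrison formula, $\theta_j\sim\N(\mu/(1+\kappa),\ 1/(1+\kappa))$. So $z$ has standard deviation of order $\tau_j$ and mean $O(\tau_j)$. This gives the density bounds. The pair $(z,w_j)$ is Gaussian. Conditioning on $z$ does not increase the variance of $w_j$, and moves its mean by at most $\mathrm{sd}(w_j)\,|z-\PE z|/\mathrm{sd}(z)=O(1)$.
\end{proof}

\end{document}
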